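# Exact Subsampling MCMC without Known Bounds or Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a subsampling Markov chain Monte Carlo (MCMC) algorithm that targets the exact posterior, although it is given no bound on the log-likelihood terms and uses no signed weights. It is a pseudo-marginal sampler with one addition: an observation that would contribute a negative factor to the likelihood estimate may be put on a list, from which it vetoes certain proposals until it is removed. For exactness it suffices that the proposal density is positive and that the residuals from the control variates are bounded by *unknown* constants. If the second moment of the estimated residual log-likelihood is at most one at every parameter value, then one plus the inefficiency factor is at most ten times its value for full-data Metropolis-Hastings, for every square-integrable function and in any dimension. The mean length of the list is at most $\bar\sigma^2/4$, where $\bar\sigma^2$ is the second moment computed from the supremum norms of the residuals. Conversely, for ergodic samplers that see the residuals only through pointwise evaluations, we prove that exactness without known bounds requires either such memory or all $n$ observations at every draw. When the mean subsample size $m$ satisfies $1\ll m\ll n$, our algorithm asymptotically minimizes the worst-case probability of carrying memory.

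## 1. Introduction

Each step of the Metropolis-Hastings (MH) algorithm evaluates the likelihood of all $n$ observations. Subsampling methods evaluate only $m\ll n$ terms and approximate the others by control variates. Quiroz, Kohn, Villani and Tran (2019) insert a bias-corrected estimator of this kind into a pseudo-marginal algorithm. Their sampler needs no bounds on the likelihood terms, but its target is a perturbed posterior. They give total variation errors of order $n^{-1}m^{-2}$ for control variates expanded at the mode, and of order $n^{-1/2}$ when both the subsample and the pilot sample have size $n^{1/2}$. We ask how much of this error is necessary if the sampler is told nothing more about the model.

**Exact subsampling MCMC.** The exact subsampling methods that we know fall into three groups.

The first group needs computable bounds on the likelihood terms or their derivatives. It includes Firefly Monte Carlo (Maclaurin and Adams, 2014), the Zig-Zag sampler (Bierkens et al., 2019), and the MH algorithms of Cornish et al. (2019), Zhang et al. (2020) and Prado et al. (2024).

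The second group allows negative likelihood estimates (Lyne et al., 2015; Quiroz et al., 2021). Its draws do not follow the posterior, and expectations are recovered by weighting with signs.

The third group uses delayed acceptance, which evaluates all the data at each accepted move (Quiroz et al., 2018).

Refined bias corrections, such as that of Lu et al. (2026), remain approximate for general noise. Bardenet et al. (2017) review the earlier literature.

**Pseudo-marginal MCMC.** The Pseudo-Marginal (PM) method is exact when the likelihood estimator is unbiased and nonnegative (Andrieu and Roberts, 2009). Jacob and Thiery (2015) prove that no algorithm converts arbitrary unbiased log-likelihood estimates into such an estimator. This is the usual reason for asking for bounds. However, an MCMC algorithm does not have to *generate* its auxiliary variables. As in the correlated PM method of Deligiannidis et al. (2018), it is enough to *move* them reversibly. We use an estimator whose auxiliary variables have an unknown distribution but admit a known reversible move.

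**Our contribution.** We show that the perturbation error can be made zero. Theorem 1 gives a fixed reversible kernel that targets the exact posterior for every $n$ and $m$. It assumes a positive proposal density and a finiteness condition that holds whenever the residuals are bounded. For continuous models and control variates, boundedness can be arranged by using the full likelihood outside a compact set. To our knowledge, this is the first exact subsampling kernel that needs neither known bounds, nor signs, nor a full evaluation at each accepted move.

Theorem 2 compares its inefficiency with that of full-data MH, function by function. The comparison depends only on a second moment of the residuals, assumed bounded uniformly in the parameter. It involves no smoothness, concavity or dimension.

Theorem 3 is a lower bound for all ergodic samplers that evaluate the residuals pointwise. No independent, correlated or block PM scheme based on the terms at the current parameter can be exact for all smooth residuals, unless it evaluates all the data at each draw. The theorem also determines the worst-case probability with which additional memory must be in use, with the sharp constant when $1\ll m\ll n$.

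**Related approaches.** Several ingredients are known. We start from the Poisson estimator (Wagner, 1988; Beskos et al., 2006) with a soft lower bound, as in Quiroz et al. (2021). Our list entries are slice constraints in the spirit of Edwards and Sokal (1988), and keeping selected observations in the state recalls Firefly Monte Carlo. The list moves by the thinning and immigration step of Al-Osh and Alzaid (1987). Fearnhead et al. (2010) avoid negative particle weights by admitting an unknown common factor, and Quiroz et al. (2019) stress that a likelihood bias which is constant in the parameter does no harm. One step in the proof of Theorem 2 uses a Cauchy-Schwarz argument of Sherlock (2024); see also Doucet et al. (2015).

The lower bound uses hidden outliers, as Jacob and Thiery (2015) do, but allows arbitrary auxiliary states. The lower bound of Zhang et al. (2020) concerns stateless algorithms. Those of Johndrow et al. (2020) and Chen et al. (2026) concern spectral gaps and the accuracy of a single draw, respectively. We claim no geometric rate of convergence.

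**Article outline.** Section 2 constructs the likelihood estimator. Section 3 presents the algorithm, its guarantees and the lower bound. Section 4 applies the results to particular control variates, and Section 5 concludes. The proofs are in Section S1 of the supplement, which follows the references.

## 2. Sampling-based Likelihood Estimators

### 2.1. Control variates and second moments

Let $\Theta\subseteq\mathbb R^p$ be open, let $p_\Theta>0$ be the prior density, and let $\ell=\sum_{i=1}^n\ell_i$ be a finite log-likelihood. The posterior $\pi\propto e^{\ell}p_\Theta$ is assumed proper. Given control variates $q_i$, put $q=\sum_i q_i$ and define the residuals $d_i=\ell_i-q_i$. If $Z$ is uniform on $\{1,\dots,n\}$ and $D(\theta,i)=nd_i(\theta)$, then

$$\ell(\theta)=q(\theta)+\mathrm E\,D(\theta,Z).\tag{2.1}$$

We measure cost by the number of evaluations of $D$. This excludes constructing the control variates and evaluating their sum $q$.

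Until Section 3.3 we use only (2.1). Thus $Z$ may have any distribution $P_Z$ that can be sampled, on a standard Borel space $\mathsf Z$. We require that $D$ is real, jointly measurable and integrable in $z$, and that it can be evaluated again at a stored $z$.

Let $m(\theta)>0$ be a measurable function giving the mean subsample size. It may be constant. Define

$$\sigma^2=\sup_\theta\ \mathrm E\,\frac{D(\theta,Z)^2}{m(\theta)},\qquad \bar\sigma^2=\mathrm E\ \sup_\theta\frac{D(\theta,Z)^2}{m(\theta)}.\tag{2.2}$$

Suprema over $\theta$ are essential suprema for Lebesgue measure, and $\sigma^2\le\bar\sigma^2$. For constant $m$, the quantity $\mathrm E D^2/m$ is the variance $\sigma^2_{LL}(\theta)$ used for tuning by Quiroz et al. (2019), plus $(\ell-q)^2/m$. For integer $m$, it is therefore at most the second moment of the mean of $m$ independent copies of $D(\theta,Z)$. The algorithm is given neither number in (2.2).

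### 2.2. A clipped Poisson estimator

Draw $N\sim\mathrm{Poisson}(m(\theta))$ and independent $Z_1,\dots,Z_N\sim P_Z$, and set

$$W=\prod_{j=1}^N\left(1+\frac{D(\theta,Z_j)}{m(\theta)}\right)_+,\tag{2.3}$$

where $x_+=\max(x,0)$. Without the positive parts, $e^{q}W$ would be unbiased for the likelihood. Define the *excess* and its mean by

$$g(\theta,z)=\big(-D(\theta,z)-m(\theta)\big)_+,\qquad G(\theta)=\mathrm E\,g(\theta,Z).$$

**Lemma 1.** *For each $\theta$,*

1. $\mathrm E\,W=\exp\{\ell(\theta)-q(\theta)+G(\theta)\}$;
2. $\mathrm E\,W^2/(\mathrm E\,W)^2\le\exp\{\mathrm E\,D(\theta,Z)^2/m(\theta)\}$;
3. $g\le D^2/(4m)$ *and* $g(1+g/m)\le D^2/m$.

Clipping therefore inflates the likelihood by the factor $e^{G(\theta)}$.

### 2.3. An unbiased estimator with an unknown auxiliary distribution

Put $a(z)=\sup_\theta g(\theta,z)$ and $A=\mathrm E\,a(Z)$.

**Assumption 1.** $A<\infty$.

Lemma 1 gives $A\le\bar\sigma^2/4$. For a finite data set, Assumption 1 holds whenever each $d_i$ is bounded below.

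By Fubini's theorem, almost every $\theta$ satisfies $g(\theta,Z)\le a(Z)$ almost surely. Almost every $\theta$ also satisfies $\mathrm E D^2/m\le\sigma^2$. We disregard the null set of other $\theta$, which the proposals below avoid almost surely.

Let $\mu(dz,dt)=P_Z(dz)\,dt$ on $\mathsf Z\times(0,\infty)$. For a set $E$ with $\mu(E)<\infty$, write $\Pi_E$ for the law of a Poisson process on $E$ with intensity $\mu$. Define

$$S=\{(z,t):0<t<a(z)\},\qquad S_\theta=\{(z,t):g(\theta,z)<t<a(z)\}.$$

Then $\mu(S)=A$ and $\mu(S_\theta)=A-G(\theta)$. If $\xi\sim\Pi_S$, then $\Pr(\xi\subset S_\theta)=e^{-G(\theta)}$. Hence, with $\xi$ independent of $W$,

$$\widehat L(\theta)=e^{q(\theta)}\,W\,\mathbf 1\{\xi\subset S_\theta\}\tag{2.4}$$

is nonnegative and unbiased for $e^{\ell(\theta)}$. We call $\xi$ the *list*. An entry $(z,t)$ imposes the constraint $g(\theta,z)<t$.

We cannot draw $\xi$ because $a$ is unknown. However, for two parameter values and up to a $\mu$-null set,

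$$I_{\theta,\theta'}:=S_\theta\setminus S_{\theta'}=\{(z,t):g(\theta,z)<t\le g(\theta',z)\}.\tag{2.5}$$

The right side does not involve $a$. The proposal $\theta'$ itself shows that these thresholds lie in $S$, so this part of the list can be updated.

## 3. Exact Subsampling MCMC Methodology

### 3.1. MCMC with retained observations

**Assumption 2.** The proposal density $Q(\theta,\theta')$ is positive on $\Theta\times\Theta$.

Proposals outside $\Theta$ are rejected at no cost. The state is $(\theta,w,\xi)$, where $w>0$ is the current value of (2.3).

> **Algorithm 1** (one iteration).
>
> 1. Draw $\theta'\sim Q(\theta,\cdot)$. Draw a fresh subsample $Z_1,\dots,Z_N$ with $N\sim\mathrm{Poisson}(m(\theta'))$, and compute $w'$ from (2.3) at $\theta'$.
> 2. Call an entry $(z,t)\in\xi$ *blocking* if $t\le g(\theta',z)$.
> 3. If no entry is blocking and $w'>0$, move to $(\theta',w',\xi)$ with probability
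> $$\alpha=\min\left\{1,\frac{e^{q(\theta')}p_\Theta(\theta')\,w'\,Q(\theta',\theta)}{e^{q(\theta)}p_\Theta(\theta)\,w\,Q(\theta,\theta')}\right\},$$
> and stay at $(\theta,w,\xi)$ with probability $1-\alpha$.
> 4. If some entry is blocking or $w'=0$, keep $(\theta,w)$ and update the list. Put
> $$\Delta(z)=\big(g(\theta',z)-g(\theta,z)\big)_+,\qquad r(z)=\frac{\Delta(z)}{m(\theta')+\Delta(z)}.$$
> Independently, delete each blocking entry $(z,t)$ with probability $1-r(z)$, and add each $Z_j$ with probability $r(Z_j)$. The threshold of an added $Z_j$ is uniform between $g(\theta,Z_j)$ and $g(\theta',Z_j)$.

Started with an empty list, this is an ordinary PM algorithm until it meets a negative factor. Neither $a$ nor $A$ appears in it.

### 3.2. Exactness, cost and efficiency

Let $R_\theta$ be the law of $W$ at $\theta$, and write $\omega=w/\mathrm E_\theta W$ for the normalized weight. The PM target associated with (2.4) is

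$$\bar\pi(d\theta,dw,d\xi)=\pi(\theta)\,d\theta\ \ \omega R_\theta(dw)\ \ \Pi_{S_\theta}(d\xi).\tag{3.1}$$

Let $\bar m=\iint\pi(\theta)Q(\theta,\theta')m(\theta')\,d\theta\,d\theta'$ be the mean size of the fresh subsample.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *Algorithm 1 is reversible with respect to $\bar\pi$, whose $\theta$-marginal is $\pi$.*
2. *For almost every $\theta$, the chain started at $(\theta,1,\emptyset)$ converges to $\bar\pi$ in total variation. For $h\in L^1(\pi)$ and almost every such start, the ergodic averages of $h$ converge almost surely to $\mathrm E_\pi h$.*
3. *In stationarity, the mean length of the list is at most $A\le\bar\sigma^2/4$. The mean cost of an iteration is at most*
$$\bar m+\min(\bar m,\sigma^2)+2A\ \le\ \bar m+\tfrac32\bar\sigma^2.$$

Exactness would be of little use if the list slowed the chain down. An entry whose threshold is close to $a(z)$ can survive for a very long time. Such an entry is seldom blocking, however, and every proposal that it blocks gives it a chance of being deleted. The next theorem shows that these effects balance.

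For nonconstant $h\in L^2(\pi)$, let $\bar h_T$ be the average of $h(\theta)$ over $T$ iterations. The Inefficiency Factor of a stationary chain is

$$\mathrm{IF}(h)=\lim_{T\to\infty}T\,\mathrm{Var}(\bar h_T)/\mathrm{Var}_\pi(h).$$

Write $\mathrm{IF}_{\mathrm{MH}}(h)$ for its value under full-data MH with the same proposal.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\sigma<\infty$. Put*

$$C(\sigma)=e^{\sigma^2/4}\left\{(1+\sigma)e^{\sigma^2}+2\sigma^2\right\}.$$

*Then the following hold for every nonconstant $h\in L^2(\pi)$.*

1. $1+\mathrm{IF}(h)\le C(\sigma)\{1+\mathrm{IF}_{\mathrm{MH}}(h)\}$.
2. *Start Algorithm 1 with an empty list and with $(\theta,w)$ drawn from the stationary law of the ordinary, perturbed PM chain based on $e^qW$. Then, for every $T\ge1$,*
$$\mathrm E\,(\bar h_T-\mathrm E_\pi h)^2\le e^{A}\,C(\sigma)\{1+\mathrm{IF}_{\mathrm{MH}}(h)\}\,\frac{\mathrm{Var}_\pi(h)}{T}.$$

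We have $C(1)<10$, $C(1/2)<2.6$, and $C(\sigma)=1+O(\sigma)$ as $\sigma\to0$. Part 2 shows that the list needs no burn-in of its own when $A$ is moderate. If $\bar\sigma^2\le1$, the stationary list is empty more than three quarters of the time, and it costs at most $1.5$ extra evaluations per iteration on average.

### 3.3. A lower bound for exact samplers

The law of the list given $\theta$ depends on the residuals at other parameter values. We now show that this feature is necessary.

Return to a finite data set. Fix $q$ and the prior so that $\nu\propto e^qp_\Theta$ is a probability distribution. For residuals $d=(d_1,\dots,d_n)$, write $\pi_d\propto\nu\exp(\sum_i d_i)$. For $0<V\le\infty$, let

$$\mathcal D_V=\Big\{d\in C_c^\infty(\Theta)^n:\ n\sum_{i=1}^n\|d_i\|_\infty^2\le V\Big\}.$$

For constant $m$, the constraint says that $\bar\sigma^2\le V/m$.

A *sampler* has a standard Borel state space, with $\theta$ a measurable function of the state, and a measurable randomized update rule. The rule depends on $d$ only through finitely many adaptive queries per step. A query $(i,\vartheta)$, at any $\vartheta\in\Theta$, returns $d_i(\vartheta)$ and any derivatives of $d_i$ at $\vartheta$.

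The sampler is *exact on $\mathcal D_V$* if two conditions hold. First, for every $d\in\mathcal D_V$ it has an invariant distribution $\bar\pi_d$ with $\theta$-marginal $\pi_d$. Second, for $d=0$ it converges to $\bar\pi_0$ in total variation from $\bar\pi_0$-almost every state. Reversibility is not required.

Consider the stationary chain for $d=0$, indexed by all integers. Let $M$ be the number of distinct observations that have been queried at the point $\theta_0$ by time $0$. Thus $M$ is the size of the subsample behind a stationary draw. It may differ from the number of queries per iteration.

Call $d$ a *well of width $\varepsilon$* if all $d_i\le0$ and all $d_i$ vanish outside a common set of diameter at most $\varepsilon$. Narrow wells barely change the posterior, since $\pi_d\ge\nu$ outside that set. Define

$$\mathrm{Mem}_V=\lim_{\varepsilon\downarrow0}\ \sup\big\{\|\bar\pi_d-\bar\pi_0\|:\ d\in\mathcal D_V\text{ is a well of width }\varepsilon\big\},$$

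where $\|\cdot\|$ is total variation distance, with values in $[0,1]$. This is the worst-case probability, under an optimal coupling, that the state shows a trace of a region that the chain almost never occupies.

Call a sampler *local* if, for $\theta$ outside the support of $d$, the conditional law of the state given $\theta$ is the same under $\bar\pi_d$ and $\bar\pi_0$. Local samplers have $\mathrm{Mem}_V=0$. Every chain on $\theta$ alone is local. So is every independent, correlated or block PM chain whose estimator at $\theta$ uses the residuals only at $\theta$.

**Theorem 3.** *Consider a sampler that is exact on $\mathcal D_V$.*

1. *If $k\in\{1,\dots,n\}$ and $\gamma>0$ satisfy $nk\gamma^2\le V$, then*
$$(1-\mathrm{Mem}_V)\ \mathrm E\left[\binom{n-M}{k}\Big/\binom nk\right]\le e^{-k\gamma}.$$
2. *If the sampler is local, then $\mathrm E\,M\ge n\big(1-e^{-\sqrt{V/n}}\big)$. In particular, $M=n$ almost surely when $V=\infty$.*
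3. *Fix $s>0$ and let $V=sm$, with $m\to\infty$ and $m/n\to0$. If $\mathrm E\,M\le m$, then*
$$\mathrm{Mem}_V\ge1-e^{-s/4}-o(1).$$

*The bound in part 3 is attained. Under Assumption 2, Algorithm 1 with constant $m$ is exact on $\mathcal D_\infty$, and it satisfies $\mathrm E\,M\le m$ and $\mathrm{Mem}_V\le1-e^{-V/(4m)}$ for all $n$, $m$ and $V$.*

By part 2, no change to the bias correction in Quiroz et al. (2019), or to the correlation between subsamples, makes their sampler exact for all smooth residuals with $m<n$. Algorithm 1 attains the bound in part 3 for all $s$ at once, without knowing $s$.

## 4. Applications

### 4.1. Parameter expanded control variates

Let $\Theta$ be convex, and let $q_i$ be the second order Taylor polynomial of $\ell_i$ at a point $\theta^\star$ obtained from $\tilde n$ observations. Suppose that the third derivative of $\ell_i$ has operator norm at most $\kappa_i$ on $\Theta$, and put $\overline{\kappa^2}=n^{-1}\sum_i\kappa_i^2$. The $\kappa_i$ need not be known. Choose $m_0>0$ and take

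$$m(\theta)=m_0\big(1+\tilde n^3\|\theta-\theta^\star\|^6\big).$$

**Corollary 1.** *Under these conditions and Assumption 2, Algorithm 1 targets the exact posterior, and*

$$\bar\sigma^2\le \frac{n^2\,\overline{\kappa^2}}{36\,m_0\,\tilde n^3}.$$

*Suppose also that $\overline{\kappa^2}=O(1)$ and that the stationary proposals satisfy $\mathrm E\|\theta'-\theta^\star\|^6=O(\tilde n^{-3})$.*

1. *If $\tilde n=n$ and $m_0=n^{-1/2}$, then the mean cost per iteration is $O(n^{-1/2})$ and $C(\sigma)=1+O(n^{-1/4})$.*
2. *If $\tilde n=m_0=n^{1/2}$, then the mean cost per iteration is $O(n^{1/2})$ and $C(\sigma)=O(1)$.*

Part 1 gives the order of cost that Cornish et al. (2019) obtain with known derivative bounds. Part 2 uses the pilot size and the order of subsample size of Quiroz et al. (2019), and replaces their $O(n^{-1/2})$ error by zero.

### 4.2. Data expanded and other control variates

Suppose only that $\ell_i$ and $q_i$ are continuous in $\theta$. The $q_i$ might be expansions around cluster centroids in data space, or fitted surrogates. Choose any compact set $\Theta_0\subset\Theta$ and redefine $q_i=\ell_i$ outside it. The residuals are then bounded, so under Assumption 2 both Theorems 1 and 2 apply for every constant $m$. The additional cost is $n$ evaluations for each proposal outside $\Theta_0$. Poor choices of $\Theta_0$, $m$ or the control variates affect the efficiency but not the target.

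### 4.3. Rare large residuals

Controlling the variance does not by itself control the perturbation. Take $\Theta=(0,1)$, a flat prior, $q=0$, an integer $m$, and $n$ divisible by $4m$. Let $d_i(\theta)=-(2m/n)\mathbf 1\{\theta<1/2\}$ for $n/(4m)$ of the observations, and let $d_i=0$ for the others. Then $\sigma^2=\bar\sigma^2=1$, and the posterior odds of $\{\theta<1/2\}$ are $e^{-1/2}$.

The bias-corrected estimator of Quiroz et al. (2019) is positive, and it equals one whenever all sampled residuals vanish. Its perturbed odds are therefore at least $(1-1/(4m))^m\ge3/4$. Its total variation error is at least $3/7-1/(1+e^{1/2})>0.05$, however large $m$ is. (These residuals are outside the scope of their error bound.) Algorithm 1 has no stationary error here, costs at most $m+1.5$ evaluations per iteration on average, and has $C(\sigma)<10$.

## 5. Conclusions and Future Research

Under Assumptions 1 and 2, retaining some observations removes the perturbation from subsampling MCMC. The loss of efficiency is controlled by $\sigma^2$ and the length of the list by $\bar\sigma^2$. Memory of this kind is necessary for samplers that evaluate the residuals pointwise and know no bounds.

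Our analysis has three limitations. First, $\bar\sigma^2$ can be much larger than $\sigma^2$ when different observations are extreme at different parameter values. The examples behind Theorem 3 have $\bar\sigma=\sigma$, so they do not decide whether the list can be shortened in that case. Second, $C(\sigma)$ grows exponentially in $\sigma^2$, and it would be useful to combine the list with block updates of the subsample. Third, the results are theoretical, and we have not compared running times on real data.

---

# Supplement

## S1. Proofs

### Proof of Lemma 1

Put $Y=D+g=\max(D,-m)$. Then $(1+D/m)_+=1+Y/m$ and $|Y|\le|D|$. For $f\ge0$ we have $\mathrm E\prod_{j\le N}f(Z_j)=\exp\{m(\mathrm Ef(Z)-1)\}$. Therefore

$$\mathrm EW=e^{\mathrm EY},\qquad \mathrm EW^2=\exp(2\,\mathrm EY+\mathrm EY^2/m),$$

which gives parts 1 and 2. If $g>0$, then $|D|=g+m$. Part 3 follows from $4gm\le(g+m)^2$ and $g(g+m)\le(g+m)^2$. ∎

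### Reversible kernels and the list update

For a reversible kernel $P$, write

$$\mathcal E_P(F)=\langle F,(\mathrm{Id}-P)F\rangle=\tfrac12\,\mathrm E\{F(X_1)-F(X_0)\}^2,$$

where the chain is stationary. Let $h$ have mean zero and spectral measure $e_h$ on $[-1,1]$. The spectral theorem gives the standard identities

$$\|h\|_{-1}^2:=\sup_F\{2\langle h,F\rangle-\mathcal E_P(F)\}=\int\frac{e_h(d\lambda)}{1-\lambda}=\tfrac12\mathrm{Var}(h)\{1+\mathrm{IF}(h)\};\tag{S1}$$

see, for example, Sherlock (2024, equation (8)). By density, the supremum may be taken over bounded $F$. Rescaling $F$ shows that $\langle h,F\rangle^2\le\|h\|_{-1}^2\,\mathcal E_P(F)$ when $\|h\|_{-1}<\infty$.

**Lemma S1.** *Let $\delta=\mu(I)<\infty$ and let $r:I\to[0,1)$ be measurable. Let $K$ be the kernel on finite subsets of $I$ that keeps each point $x$ independently with probability $r(x)$, and then adds an independent Poisson process of intensity $(1-r)\mu$. Then $K$ is reversible with respect to $\Pi_I$. If $b=\int_I(1-r)^{-1}d\mu$ is finite, then every bounded $f$ satisfies*

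$$\{\Pi_If-f(\emptyset)\}^2\le e^{\delta}\,b\ \mathcal E_K(f).$$

*Proof.* By Poisson thinning, two successive states of the chain started from $\Pi_I$ have the form $(\eta_0\cup\eta_1,\ \eta_0\cup\eta_2)$. Here $\eta_0,\eta_1,\eta_2$ are independent Poisson processes with intensities $r\mu$, $(1-r)\mu$ and $(1-r)\mu$. This pair is exchangeable, which proves reversibility.

Put $\chi=e^{\delta}\mathbf 1_{\{\emptyset\}}-1$. Then $\Pi_I\chi=0$ and $\langle\chi,f\rangle=f(\emptyset)-\Pi_If$. After $j\ge0$ steps from $\emptyset$, the state is Poisson with intensity $(1-r^j)\mu$. Hence

$$\langle\chi,K^j\chi\rangle=e^\delta K^j(\emptyset,\{\emptyset\})-1=\exp\Big(\int_Ir^jd\mu\Big)-1\le e^\delta\int_Ir^jd\mu .$$

For $0<u<1$ it follows that

$$\int\frac{e_\chi(d\lambda)}{1-u\lambda}=\sum_{j\ge0}u^j\langle\chi,K^j\chi\rangle\le e^\delta b.$$

Let $u\uparrow1$. Fatou's lemma gives $\|\chi\|_{-1}^2\le e^\delta b$, and the inequality follows. ∎

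### Proof of Theorem 1

We work on the set of states with $w>0$ and finite $\xi\subset S_\theta$. By (2.5), the chain remains in this set almost surely. The blocking entries are those in $I_{\theta,\theta'}$.

*Part 1.* Let $P$ be the kernel of Algorithm 1. Let $P_1$ be the kernel obtained by doing nothing in Step 4. Let $P_2$ be the kernel that omits Step 3 and always performs the list update of Step 4.

Suppose that no entry is blocking and $w'>0$. Then $g(\theta',Z_j)=0$ for all $j$, so the list update would delete nothing and add nothing. In the opposite case $P_1$ does not move. Consequently

$$\mathrm{Id}-P=(\mathrm{Id}-P_1)+(\mathrm{Id}-P_2),\tag{S2}$$

and it suffices to prove that $P_1$ and $P_2$ are reversible.

For $P_2$, condition on $\theta$, $w$ and $\theta'$, and write $I=I_{\theta,\theta'}$. The fresh subsample is a Poisson process of intensity $m(\theta')P_Z$. The added entries therefore form a Poisson process on $I$, independent of the list, with intensity

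$$m(\theta')\,\frac{r(z)}{\Delta(z)}\,P_Z(dz)\,dt=\{1-r(z)\}\,\mu(dz,dt).$$

Thus $\xi\cap I$ is updated by the kernel $K$ of Lemma S1, and $\xi\setminus I$ is unchanged. Under $\Pi_{S_\theta}$ these two parts are independent, with laws $\Pi_I$ and $\Pi_{S_\theta\cap S_{\theta'}}$. Since the law of $\theta'$ depends only on $\theta$, which does not move, $P_2$ is reversible.

For $P_1$, put $\delta=\mu(I_{\theta,\theta'})$ and $\delta'=\mu(I_{\theta',\theta})$. Then

$$G(\theta')-G(\theta)=\mu(S_\theta)-\mu(S_{\theta'})=\delta-\delta'.$$

By Lemma 1, $e^{q(\theta)}p_\Theta(\theta)w$ is a constant multiple of $\pi(\theta)\,\omega\,e^{G(\theta)}$. Hence

$$\alpha=\min\left\{1,\frac{\pi(\theta')Q(\theta',\theta)\,\omega'e^{-\delta'}}{\pi(\theta)Q(\theta,\theta')\,\omega\,e^{-\delta}}\right\}.$$

The restriction of $\Pi_{S_\theta}$ to lists with no blocking entry is $e^{-\delta}\,\Pi_{S_\theta\cap S_{\theta'}}$. The stationary measure of accepted moves is therefore

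$$\min\Big\{\pi(\theta)Q(\theta,\theta')\omega e^{-\delta},\ \pi(\theta')Q(\theta',\theta)\omega'e^{-\delta'}\Big\}\,R_\theta(dw)\,R_{\theta'}(dw')\,\Pi_{S_\theta\cap S_{\theta'}}(d\xi)\,d\theta\,d\theta'.\tag{S3}$$

This is symmetric in $(\theta,w)$ and $(\theta',w')$, so $P_1$ is reversible.

*Part 2.* Let $\varphi=\pi\otimes\delta_1\otimes\delta_\emptyset$, where the last two factors are point masses. Every entry $(z,t)$ has $t<a(z)$, so the proposals that it blocks form a set of positive Lebesgue measure. With positive probability, such a proposal is made, $N=0$, and the entry is deleted. The empty list can therefore be reached from every state.

From a state with an empty list, the event $N=0$ gives $w'=1$ and $\alpha>0$ for every $\theta'$. Every set of positive $\varphi$-measure is then reached in one step with positive probability. So the chain is $\varphi$-irreducible. It is also aperiodic: a cyclic class of positive $\varphi$-measure contains a state with an empty list, from which that same class can be entered in one step.

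A $\varphi$-irreducible aperiodic chain with an invariant distribution, on a countably generated space, converges in total variation and obeys the strong law from almost every state under that distribution (Roberts and Rosenthal, 2004, Theorem 4 and Fact 5). Finally,

$$\bar\pi(d\theta,\{1\},\{\emptyset\})\ge\frac{e^{-m(\theta)-A}}{\mathrm E_\theta W}\,\pi(\theta)\,d\theta,$$

so $\bar\pi$-null sets are $\varphi$-null.

*Part 3.* Given $\theta$, the length of the list is Poisson with mean $A-G(\theta)\le A$. An iteration makes $N+|\xi|$ evaluations at $\theta'$. It makes evaluations at $\theta$ only for blocking entries and for those $Z_j$ with $g(\theta',Z_j)>0$. By Markov's inequality, the conditional mean number of the latter is at most

$$m(\theta')\Pr\{|D(\theta',Z)|>m(\theta')\}\le\min\{m(\theta'),\sigma^2\}.$$

Adding these contributions gives the first bound. The second follows from $\sigma^2\le\bar\sigma^2$ and $A\le\bar\sigma^2/4$. ∎

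### Proof of Theorem 2

We may assume that $\mathrm E_\pi h=0$.

*Part 1.* If $\sigma=0$, the algorithm is full-data MH, so let $\sigma>0$. For a bounded function $F$ of the state, let $\bar F(\theta)=\mathrm E_{\bar\pi}[F\mid\theta]$. We will prove that

$$\mathcal E_{\mathrm{MH}}(\bar F)\le C(\sigma)\,\mathcal E_P(F).\tag{S4}$$

Since $\langle h,F\rangle_{\bar\pi}=\langle h,\bar F\rangle_\pi$, it then follows that

$$2\langle h,F\rangle-\mathcal E_P(F)\le C(\sigma)\Big\{2\big\langle h,\bar F/C(\sigma)\big\rangle-\mathcal E_{\mathrm{MH}}\big(\bar F/C(\sigma)\big)\Big\}.$$

Taking suprema and using (S1) gives part 1.

To prove (S4), put $\Lambda(\theta,\theta')=\min\{\pi(\theta)Q(\theta,\theta'),\pi(\theta')Q(\theta',\theta)\}$, so that

$$\mathcal E_{\mathrm{MH}}(\bar F)=\tfrac12\iint\Lambda\,\{\bar F(\theta)-\bar F(\theta')\}^2\,d\theta\,d\theta'.$$

Define

$$F^\circ(\theta,\theta')=\iint F(\theta,w,\xi)\ \omega R_\theta(dw)\ \Pi_{S_\theta\cap S_{\theta'}}(d\xi),$$

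$$U(\theta,\theta')=\bar F(\theta)-F^\circ(\theta,\theta'),\qquad H(\theta,\theta')=F^\circ(\theta,\theta')-F^\circ(\theta',\theta).$$

Then

$$\bar F(\theta)-\bar F(\theta')=U(\theta,\theta')+H(\theta,\theta')-U(\theta',\theta).\tag{S5}$$

We bound $U$ by the list moves and $H$ by the parameter moves.

*The list moves.* Since $\Delta(z)\le g(\theta',z)$, part 3 of Lemma 1 shows that the constants in Lemma S1 for $I=I_{\theta,\theta'}$ satisfy

$$\delta=\mathrm E\,\Delta(Z)\le\frac{\sigma^2}4,\qquad b=\mathrm E\left[\Delta(Z)\Big(1+\frac{\Delta(Z)}{m(\theta')}\Big)\right]\le\sigma^2.\tag{S6}$$

For fixed $w$ and $\xi\subset S_\theta\cap S_{\theta'}$, put $f_{w,\xi}(\eta)=F(\theta,w,\xi\cup\eta)$ for $\eta\subset I$. Then $U(\theta,\theta')$ is the average of $\Pi_If_{w,\xi}-f_{w,\xi}(\emptyset)$ under the probability measure $\omega R_\theta\otimes\Pi_{S_\theta\cap S_{\theta'}}$. With $c_1=\sigma^2e^{\sigma^2/4}$, Jensen's inequality and Lemma S1 give

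$$U(\theta,\theta')^2\le c_1\iint\mathcal E_K(f_{w,\xi})\ \omega R_\theta(dw)\ \Pi_{S_\theta\cap S_{\theta'}}(d\xi).$$

Integrating the double integral against $\pi(\theta)Q(\theta,\theta')$ gives exactly $\mathcal E_{P_2}(F)$. Since $\Lambda\le\pi Q$,

$$\iint\Lambda\,U^2\le c_1\,\mathcal E_{P_2}(F).\tag{S7}$$

*The parameter moves.* Let $W\sim R_\theta$, $W'\sim R_{\theta'}$ and $\xi\sim\Pi_{S_\theta\cap S_{\theta'}}$ be independent, and let $\omega,\omega'$ be the normalized weights. Extend $F$ by zero to $w=0$, and put $\Gamma=F(\theta,W,\xi)-F(\theta',W',\xi)$. As $\mathrm E\omega=\mathrm E\omega'=1$, we have $H=\mathrm E[\omega\omega'\Gamma]$. The Cauchy-Schwarz inequality gives

$$H^2\le\mathrm E\big[\omega\omega'\max(\omega,\omega')\big]\ \mathrm E\big[\min(\omega,\omega')\,\Gamma^2\big].$$

By Lemma 1, both weights have second moment at most $v=e^{\sigma^2}$. Using $\max(\omega,\omega')\le\omega+\omega'$, the first factor is at most $2v$. Using $2\max(\omega,\omega')=\omega+\omega'+|\omega-\omega'|$ and the Cauchy-Schwarz inequality, it is also at most $v+v\sqrt{(v-1)/2}$. Since $v-1\le2\sigma^2$ for $\sigma\le1$, the first factor is at most $(1+\sigma)v$ for every $\sigma$.

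By (S6), applied in both directions, the minimum in (S3) is at least $e^{-\sigma^2/4}\Lambda\min(\omega,\omega')$. With $c_2=(1+\sigma)e^{5\sigma^2/4}$, we obtain

$$\tfrac12\iint\Lambda\,H^2\le c_2\,\mathcal E_{P_1}(F).\tag{S8}$$

*Combining the bounds.* By (S5) and the Cauchy-Schwarz inequality,

$$\{\bar F(\theta)-\bar F(\theta')\}^2\le(2c_1+c_2)\left\{\frac{U(\theta,\theta')^2}{c_1}+\frac{H(\theta,\theta')^2}{c_2}+\frac{U(\theta',\theta)^2}{c_1}\right\}.$$

Integrate against the symmetric function $\Lambda/2$, and use (S7), (S8) and (S2). This gives (S4), because $2c_1+c_2=C(\sigma)$.

*Part 2.* The restriction of $\bar\pi$ to $\{\xi=\emptyset\}$ is $\pi(\theta)e^{G(\theta)-A}\,d\theta\,\omega R_\theta(dw)$. This is proportional to $e^{q(\theta)}p_\Theta(\theta)\,d\theta\,wR_\theta(dw)$, the target of the ordinary PM chain. Its total mass is at least $e^{-A}$. The initial law thus has density at most $e^A$ with respect to $\bar\pi$, so the mean squared error is at most $e^A$ times its stationary value.

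In stationarity,

$$T\,\mathrm{Var}(\bar h_T)=\int\Big\{1+2\sum_{j=1}^{T-1}(1-j/T)\lambda^j\Big\}e_h(d\lambda).$$

The integrand is at most $(1+\lambda)/(1-\lambda)$ for $\lambda\ge0$. For $\lambda<0$ it is at most $1$, since the sum alternates with decreasing terms and starts with a negative one. In both cases it is at most $2/(1-\lambda)$. Now apply (S1) and part 1. ∎

### Proof of Theorem 3

*Part 1.* If $\mathrm{Mem}_V=1$ there is nothing to prove. Otherwise fix $0<\rho<1-\mathrm{Mem}_V$.

Let $(X_t)_{t\in\mathbb Z}$ be the stationary chain for $d=0$, with kernel $P_0$. Let $\mathcal M_T$ be the set of observations queried at the point $\theta_0$ during the $T$ steps from $X_{-T}$ to $X_0$. These sets increase to a set $\mathcal M_\infty$ of size $M$. Let $J$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, independent of the chain. Fix integers $T>\tau\ge1$.

*Step 1: the wells.* For $j\ge1$, consider the nonempty intersections $B$ of $\Theta$ with the open dyadic cubes of side $2^{-j}$. These cells cover $\Theta$ up to a null set. For each cell choose $\psi_B\in C_c^\infty(B)$ with

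$$0\le\psi_B\le1,\qquad \nu(B\cap\{\psi_B<1\})\le2^{-j}\nu(B).$$

Define $d^{B,J}\in\mathcal D_V$ by $d_i=-\gamma\psi_B$ for $i\in J$, and $d_i=0$ otherwise. Write $\pi_{B,J}$ and $\bar\pi_{B,J}$ for the corresponding posterior and invariant distribution. Then

$$\pi_{B,J}(B)\le\frac{(e^{-k\gamma}+2^{-j})\,\nu(B)}{1-\nu(B)}.$$

Since $\nu$ has a density, $\sup_B\nu(B)\to0$ as $j\to\infty$. Hence, uniformly in $J$,

$$\sum_B\pi_{B,J}(B)\le e^{-k\gamma}+o(1).\tag{S9}$$

*Step 2: entering a well unnoticed.* For large $j$, the definition of $\mathrm{Mem}_V$ gives $\|\bar\pi_{B,J}-\bar\pi_0\|\le1-\rho$ for all $B$ and $J$. The common part of these two measures can be written as $f_{B,J}\,\bar\pi_0$, where

$$0\le f_{B,J}\le1,\qquad\int f_{B,J}\,d\bar\pi_0\ge\rho.$$

Run the sampler on $d^{B,J}$ and on $0$ from the same state, with the same random numbers. The two runs agree until a query falls in $J\times B$. As $\bar\pi_{B,J}$ is invariant and dominates $f_{B,J}\bar\pi_0$, for each fixed $J$ we get

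$$\pi_{B,J}(B)\ge\mathrm E\big[f_{B,J}(X_{-T})\,\mathbf 1\{\theta_0\in B,\ \text{no query in }J\times B\text{ during the }T\text{ steps}\}\big].$$

Let $B_0$ be the cell containing $\theta_0$. Only finitely many queries are made in $T$ steps. The probability that one of them is at a point of $B_0\setminus\{\theta_0\}$ therefore tends to zero as $j\to\infty$. Moreover, $\mathcal M_T=\mathcal M_\tau$ whenever $\mathcal M_\tau=\mathcal M_\infty$. Summing over $B$, averaging over $J$ and using (S9), we find

$$e^{-k\gamma}+o(1)\ge\mathrm E\big[f_{B_0,J}(X_{-T})\,\mathbf 1\{J\cap\mathcal M_\tau=\emptyset\}\big]-\Pr(\mathcal M_\tau\ne\mathcal M_\infty).\tag{S10}$$

*Step 3: decoupling from the past.* The pair $(B_0,\mathcal M_\tau)$ is a function of $X_{-\tau}$ and the random numbers used after time $-\tau$. The law of $(X_{-T},X_{-\tau})$ is within total variation distance

$$\beta_{T-\tau}=\int\|P_0^{T-\tau}(x,\cdot)-\bar\pi_0\|\,\bar\pi_0(dx)$$

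of $\bar\pi_0\otimes\bar\pi_0$. The integrand in (S10) lies in $[0,1]$. Replacing $X_{-T}$ by an independent draw from $\bar\pi_0$ thus changes the expectation by at most $\beta_{T-\tau}$, whatever the value of $j$. After this replacement the expectation is at least $\rho\Pr(J\cap\mathcal M_\tau=\emptyset)$. Letting $j\to\infty$ and using $\mathcal M_\tau\subseteq\mathcal M_\infty$ gives

$$e^{-k\gamma}\ge\rho\Pr(J\cap\mathcal M_\infty=\emptyset)-\beta_{T-\tau}-\Pr(\mathcal M_\tau\ne\mathcal M_\infty).$$

As $T\to\infty$, $\beta_{T-\tau}\to0$ by ergodicity and dominated convergence. As $\tau\to\infty$, the last term vanishes because $\mathcal M_\infty$ is finite. Finally,

$$\Pr(J\cap\mathcal M_\infty=\emptyset)=\mathrm E\left[\binom{n-M}k\Big/\binom nk\right].$$

Letting $\rho\uparrow1-\mathrm{Mem}_V$ proves part 1.

*Part 2.* For a local sampler and a well supported in $B$, we have $\bar\pi_d\ge\bar\pi_0$ on $\{\theta\notin B\}$. Hence $\|\bar\pi_d-\bar\pi_0\|\le\nu(B)$, and $\mathrm{Mem}_V=0$. Part 1 with $k=1$ gives $1-\mathrm EM/n\le e^{-\gamma}$. Take $\gamma=\sqrt{V/n}$, or let $\gamma\to\infty$ if $V=\infty$.

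*Part 3.* Take $\gamma=2m/n$ and $k=\lfloor sn/(4m)\rfloor$. Then $nk\gamma^2\le sm$, $k/n\to0$ and $km/n\to s/4$. In particular, $1\le k<n$ eventually. We have

$$\binom{n-M}{k}\Big/\binom nk=\prod_{l=0}^{k-1}\Big(1-\frac M{n-l}\Big)_+\ge\Big(1-\frac M{n-k}\Big)_+^k.$$

The right side is convex and nonincreasing in $M$. By Jensen's inequality, its expectation is at least $\{1-m/(n-k)\}_+^k$, which tends to $e^{-s/4}$. Since $e^{-k\gamma}\to e^{-s/2}$, part 1 gives $1-\mathrm{Mem}_V\le e^{-s/4}+o(1)$.

*Attainment.* Algorithm 1 is exact on $\mathcal D_\infty$ by Theorem 1 and its proof. When $d=0$, the stationary list is empty and $w=1$. Each point is then queried only when it is proposed, and its subsample is independent of the path of $\theta$. Hence $\mathrm EM\le m$.

For a well $d\in\mathcal D_V$ supported in $B$, we have $A\le V/(4m)$. At every $\theta\notin B$ we also have $W=1$, $G(\theta)=0$ and $\pi_d\ge\nu$. By (3.1), $\bar\pi_d\ge e^{-A}\bar\pi_0$ on $\{\theta\notin B\}$. Therefore

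$$\|\bar\pi_d-\bar\pi_0\|\le1-e^{-V/(4m)}\{1-\nu(B)\},$$

and $\nu(B)\to0$ uniformly as the diameter of $B$ tends to zero. ∎

### Proof of Corollary 1

Taylor's theorem gives $|D(\theta,i)|\le n\kappa_i\|\theta-\theta^\star\|^3/6$. Hence, for all $\theta$,

$$\frac{D(\theta,i)^2}{m(\theta)}\le \frac{n^2\kappa_i^2}{36\,m_0\,\tilde n^3}.$$

Averaging over $i$ gives the bound on $\bar\sigma^2$, and Assumption 1 follows from $A\le\bar\sigma^2/4$. The moment condition on the proposals gives $\bar m=O(m_0)$. In case 1 we have $\bar\sigma^2=O(n^{-1/2})$, and in case 2 we have $\bar\sigma^2=O(1)$. The claims now follow from Theorems 1 and 2. ∎
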